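# Minimal Reachability and the Treewidth of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal reachability asks for the fewest actuated states with which a linear system can be driven from the origin to a given state. We show how its approximability depends on the network of the system. For rational data, maximum degree $\Delta$ and a given tree decomposition of width $w$, we obtain the ratio $(\Delta+1)(w+1)$ in polynomial time. Conversely, *every* graph of large treewidth $w$ supports stable symmetric systems, on a subset of its edges, for which satisfiability reduces to telling $w^{\epsilon}$ actuators from $w^{1-\epsilon}$. Assume that NP has no circuits of quasi-polynomial size. Then the ratio $O(w\sqrt{\log w})$ is attainable, and $w^{1-\epsilon}$ is not, on every bounded-degree class that reaches each treewidth with quasi-polynomially many nodes. For planar networks of bounded degree, $O(\sqrt n)$ is attainable and $n^{1/2-\epsilon}$ is not. Without a degree bound, we obtain the ratio 3 on forests, while the same assumption excludes $2^{\log^{1-\epsilon}n}$ already at treewidth two.

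## I. Introduction

In a power grid, a road system or a neural circuit, each state interacts with few others, and often only one state transfer is of interest. Tzoumas, Jadbabaie and Pappas [1] therefore asked for the fewest actuators that make a single transfer feasible. They left open whether this number can be approximated within $O(\log n)$, as it can for controllability [2].

Jadbabaie, Olshevsky, Pappas and Tzoumas [3] showed that the greedy guarantee of [1] is incorrect. They also excluded the ratio $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasi-polynomial algorithms, and this is still the bound reported in the survey [4]. Their paper ends with two questions:

i. Which system matrices make the problem approximable?

ii. Is a ratio such as $\sqrt n$ attainable?

We answer both in terms of the network. For bounded degree, the approximation threshold is the treewidth. The lower bound holds on each individual graph of large treewidth, provided that edges may be left inactive, so no other feature of the graph can improve the exponent. In particular, $\sqrt n$ is the threshold for planar networks of bounded degree.

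The star network of [1] has a hub, and hubs change the answer. Forests still admit a constant ratio. At treewidth two, however, the problem already has the inapproximability factor that [3] proved for arbitrary systems. The reason is that one actuator serves many eigenvalues, and hubs let each eigenvalue impose its own constraints.

For the nearest codeword problem, a finite-field relative of ours, Song proved hardness within $n^{1-\epsilon}$; see [5]. We need a gap over the reals, with bounded degree and with every equation allowed to fail, and we construct it directly. The construction adapts the self-improvement of [6], computation on encoded data [7], and the testing of tensor codes [8].

Lower bounds for all graphs of large treewidth go back to work such as [9], [10]. The usual passage through a grid minor [11] loses a polynomial factor. We avoid this loss with ideas from low-congestion routing [12]–[15], together with the classical planar crossover [16]. Our first algorithm follows the packing argument of [17], and the recursion at treewidth two is in the spirit of [18].

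Section II formulates the problems, Section III states the results, and Section IV applies them to common networks. Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

*Notation.* We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector, and $\|x\|_0$ for the number of non-zero entries of $x$, called its *weight*. In a graph, $\delta(X)$ is the set of edges leaving $X$. A *tree decomposition* assigns bags of vertices to the nodes of a tree, so that each edge lies in a bag and the bags containing any one vertex form a non-empty subtree. Its width is the largest bag size minus one. The *treewidth* is the least possible width.

### A. Model

We consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t_0)=0,$$
where $A\in\mathbb Q^{n\times n}$ and $B$ is the zero-one diagonal matrix supported on the actuator set $S\subseteq[n]$. At any $t_1>t_0$, the reachable states form the space
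$$\mathcal R(S)=\operatorname{span}\{A^ke_i:\ i\in S,\ k\ge0\}.$$

The matrix $A$ is *supported on* an undirected graph $G$ with vertex set $[n]$ if $A_{ij}=0$ whenever $i\ne j$ are non-adjacent. It is a *leaky diffusion on* $G$ if $-A$ is the unweighted Laplacian of a spanning subgraph of $G$ plus a positive diagonal matrix. Such an $A$ is symmetric and stable.

### B. Minimal Reachability Problems

In both problems, the input includes $A$ and a graph $G$ that supports it.

**Problem 1 (Minimal State Reachability).** Given $\chi\in\mathbb Q^n$, minimize $|S|$ subject to $\chi\in\mathcal R(S)$. We denote the minimum by $\operatorname{opt}(A,\chi)$.

**Problem 2 (Minimal Box Reachability).** Given a product $\mathcal N$ of $n$ non-empty intervals with rational or infinite ends, minimize $|S|$ subject to $\mathcal R(S)\cap\mathcal N\neq\emptyset$.

Problem 2 contains Problem 1. It also covers coordinatewise tolerances and targets prescribed on only some nodes.

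**Assumption 1.** NP does not have circuits of size $2^{\operatorname{polylog}N}$, where $N$ is the input length.

This is the non-uniform version of the assumption in [3]. It lets us treat graphs that no algorithm generates.

## III. Main Results

### A. Intractability of the Minimal Reachability Problems

#### 1) Every network of large treewidth

For a linear system $Mx=b$, let $\operatorname{viol}(M,b)=\min_x\|Mx-b\|_0$, with $x$ real. The system has *pattern* $P$, a bipartite graph on its equations and variables, if $M_{ij}\ne0$ only on edges of $P$.

**Lemma 1.** For each $\epsilon\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $w$. There is a pattern $P$ of maximum degree three with at most $w^{1-\gamma}$ vertices. A circuit of size $\operatorname{poly}(w)$ maps each 3-CNF formula of length at most $\exp((\ln w)^{1/5})$ to a rational system with pattern $P$. This system has $\operatorname{viol}\le w^\epsilon$ if the formula is satisfiable, and $\operatorname{viol}\ge w^{1-\epsilon}$ otherwise.

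We cannot expect $P$ to be a minor of $G$, since $G$ may be planar. We therefore allow crossings inside small grids.

**Definition 1.** Suppose that a minor of $G$ contains disjoint $q^3\times q^3$ grids. In each grid, designate at most $q$ initial vertices of the top row as *ports*, delete its other vertices, and join its ports pairwise. We say that $G$ *carries* every minor of the resulting graph *with crossbars of size $q$*.

**Lemma 2.** There is a constant $c$ such that every graph of sufficiently large treewidth $w$ carries every graph with at most $w/\log^cw$ vertices and edges, with crossbars of size $q$, where $\log w\le q\le\log^c w$.

**Lemma 3.** Let $P$ be a pattern of maximum degree three. Suppose that $G$ carries $P$, with every edge subdivided once, with crossbars of sufficiently large size $q$. Then a polynomial-time algorithm, with advice depending only on $G$ and $P$, maps each rational system $(M,b)$ with pattern $P$ to a leaky diffusion $A$ on $G$ and a vector $\chi$ in one of its eigenspaces, such that
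$$\frac{\operatorname{viol}(M,b)}{3q}\le\operatorname{opt}(A,\chi)\le\operatorname{viol}(M,b).$$

Applying Lemma 1 with $\epsilon/2$, and then Lemmas 2 and 3, gives our main result.

**Theorem 1.** For each $\epsilon\in(0,1)$ there is $w_0$ with the following property. Let $G$ be any graph with $n$ vertices and treewidth $w\ge w_0$. A circuit of size $\operatorname{poly}(n)$ maps each 3-CNF formula of length at most $\exp((\ln w)^{1/5})$ to a leaky diffusion $A$ on $G$ and a target $\chi$ in one of its eigenspaces, such that:

- $\operatorname{opt}(A,\chi)\le w^\epsilon$ if the formula is satisfiable;
- $\operatorname{opt}(A,\chi)\ge w^{1-\epsilon}$ otherwise.

#### 2) Networks with hubs

**Theorem 2.** Under Assumption 1, for no $\epsilon\in(0,1)$ can Problem 1 be approximated within $2^{\log^{1-\epsilon}n}$ in polynomial time on graphs of treewidth two and unrestricted degree. This holds even for triangular $A$.

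### B. Approximation Algorithms for the Minimal Reachability Problems

Call $T\subseteq[n]$ an *obstruction* if $\mathcal R([n]\setminus T)$ misses the target. A set $S$ is feasible exactly when it meets every obstruction. Linear programming decides in polynomial time whether a given set is an obstruction.

**Lemma 4.** In Problem 2, let $T_1$ and $T_2$ be at distance at least three in $G$. If neither is an obstruction, then $T_1\cup T_2$ is not one.

#### 1) Networks of bounded degree

**Algorithm 1.** The input includes a rooted tree decomposition of $G$.

1. For each tree node $\tau$, let $V_\tau$ consist of its bag and all neighbors of that bag. Set $S=\emptyset$.
2. Visit the tree nodes, children before parents. At $\tau$, let $T_\tau$ consist of the vertices outside $S$ that belong to $V_{\tau'}$ only for $\tau'$ in the subtree rooted at $\tau$. If $T_\tau$ is an obstruction, add $V_\tau$ to $S$.

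**Theorem 3.** Let $G$ have maximum degree $\Delta$, and let the decomposition have width $w$. Algorithm 1 runs in polynomial time and approximates Problems 1 and 2 within $(\Delta+1)(w+1)$.

**Corollary 1.** Let $\mathcal G$ be a class of graphs of bounded degree that contains, for every $w$, a graph with treewidth at least $w$ and at most $2^{\operatorname{polylog}w}$ vertices. On $\mathcal G$, Problem 1 has a polynomial-time approximation of ratio $O(w\sqrt{\log w})$, where $w\geq2$ is the treewidth of the input graph. Under Assumption 1 it has none of ratio $w^{1-\epsilon}$, for any fixed $\epsilon\in(0,1)$.

Indeed, a decomposition of width $O(w\sqrt{\log w})$ can be computed in polynomial time [19]. For the lower bound, treat formulas of length $N$ on a member of $\mathcal G$ with treewidth at least $\exp(\ln^5N)$ and $2^{\operatorname{polylog}N}$ vertices, and apply Theorem 1 with $\epsilon/3$.

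#### 2) Forests

**Algorithm 2.** Root each tree and set $S=\emptyset$. Let $T_v$ denote the currently unactuated vertices in the subtree of $v$. While $S$ is infeasible:

1. Choose $v$ such that $T_v$ is an obstruction, but $T_c$ is not for any child $c$.
2. If $T_c\cup T_{c'}$ is an obstruction for two children $c,c'$, add $v,c,c'$ to $S$. Otherwise add $v$ and its parent, if any.

**Theorem 4.** For every $A$ supported on a forest, of any degree, Algorithm 2 runs in polynomial time and approximates Problem 1 within a factor of 3.

## IV. Examples and Discussions

### A. Star Network

Take the star of [1], with $\dot x_0=-x_0+x_1+\dots+x_4$, $\dot x_i=-x_i$ for $i\geq1$, and $\chi=(0,1,1,0,0)$. Rooted at the hub, Algorithm 2 finds the obstructions $\{1\}$ and $\{2\}$ and returns $\{0,1,2\}$. The optimum is $\{1,2\}$. Adding leaves with target zero changes neither set.

### B. Planar Networks, Lattices and Expanders

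Planar graphs have efficiently computable decompositions of width $O(\sqrt n)$ [20]. The cubic lattice of fixed dimension $d\ge2$ has treewidth $\Theta(n^{1-1/d})$, attained up to a constant by slabs. Bounded-degree expanders have treewidth $\Theta(n)$. Our results thus give the following ratios.

| Supporting network | Attained | Excluded under Assumption 1 |
|---|---|---|
| Planar, degree at most a fixed $\Delta\ge3$ | $O(\sqrt n)$ | $n^{1/2-\epsilon}$ |
| Cubic lattice of dimension $d$ | $O(n^{1-1/d})$ | $n^{1-1/d-\epsilon}$ |
| Bounded-degree expanders | $n$ | $n^{1-\epsilon}$ |

The $O(\log n)$ ratio sought in [1] is attained whenever the degree is bounded and a decomposition of width $O(\log n)$ is given.

## V. Concluding Remarks

For the bounded-degree classes of Corollary 1, and under Assumption 1, treewidth determines the approximation exponent of minimal reachability. With hubs, the ratio jumps between treewidth one and treewidth two.

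Our lower bounds concern exact transfers, and Theorem 1 may leave edges inactive. We do not know whether it remains true when every edge must have a non-zero weight.

## Appendix: Proofs of the Main Results

Auxiliary symbols are local to each subsection. We use the following form of the Chernoff bound: a sum of independent variables in $[0,a]$ with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t/a}$.

### A. Lemma 1

Fix an integer $m\ge5/\epsilon$; implicit constants may depend on $m$. Put
$$a=\lfloor w^{1/(m+2)}\rfloor,\qquad \nu=a^{m-1},\qquad N=\lfloor\exp((\ln w)^{1/5})\rfloor.$$

**Step 1: a small system with a large sparsity gap.** Assign a coordinate of $\mathbb F_2^N$ to each occurrence of a variable in the formula. For each variable, form the set consisting of $0$ and the indicator of its occurrences. For each clause, form the set of its satisfying assignments, written on its own coordinates. Pad the list with copies of $\{0\}$ to obtain $X_1,\dots,X_{2^h}$, where $2^h=\Theta(N)$. The formula is satisfiable exactly when $0\in\sum_iX_i$.

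Choose a power of two $D\in[N^2,2N^2]$, and put
$$k=(4D)^{h+1},\qquad K=k^m,\qquad u=\lceil\log_2(K^4+1)\rceil=O(\log^2N).$$
View $\sigma\in\mathbb F_2^N$ as a polynomial over $\mathbb F_D$, and fix an irreducible polynomial $E$ of degree $N$. Let $\Phi(\sigma)$ be the real indicator vector, on $I=\mathbb F_D\times\mathbb F_D^u$, of the $D$ points
$$\Big(c,\ \big((\sigma^{2^i}\bmod E)(c)\big)_{0\le i<u}\Big),\qquad c\in\mathbb F_D.$$
The second component is additive in $\sigma$. By [21, Theorem 3.3], any $s\le2^u$ distinct polynomials cover at least $(D-Nu)s\ge3Ds/4$ points. At least $Ds/2$ points are then covered exactly once, so
$$\Big\|\sum_\sigma\mu_\sigma\Phi(\sigma)\Big\|_0\ge\|\mu\|_0\qquad\text{whenever }\|\mu\|_0\le K^4+1.\tag{1}$$

A *certifier* for $X\subseteq\mathbb F_2^N$ is a homogeneous real linear system, with a distinguished block $y\in\mathbb R^I$, such that:

- each $\sigma\in X$ has a solution with $y=\Phi(\sigma)$, of weight at most a number called the *cost*;
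- in every solution of weight at most $K$, the block $y$ is a combination of at most $K$ vectors $\Phi(\sigma)$ with $\sigma\in X$.

For $X_i$, the system $y=\sum_{\sigma\in X_i}\mu_\sigma\Phi(\sigma)$ is a certifier of cost $4D$.

Given certifiers for $X$ and $X'$, introduce a matrix $Y\in\mathbb R^{I\times I}$. Make each column the distinguished block of a copy of the first certifier, and each row that of a copy of the second. Set
$$y(c,z)=\sum_{z'+z''=z}Y\big((c,z'),(c,z'')\big).$$
The choice $Y=\Phi(\sigma)\Phi(\sigma')^T$ gives $y=\Phi(\sigma+\sigma')$ and multiplies the cost by at most $4D$.

In a solution of weight at most $K$, the matrix $Y$ has at most $K$ non-zero columns. Its column space therefore lies in the span of at most $K^2$ vectors $\Phi(\sigma)$ with $\sigma\in X$. The same holds for its rows and $X'$. Thus $Y$ is a combination of at most $K^4$ products $\Phi(\sigma)\Phi(\sigma')^T$, and $y$ is a combination of the corresponding $\Phi(\sigma+\sigma')$. By (1), at most $K$ distinct ones have non-zero coefficients. So this system is a certifier for $X+X'$.

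After $h$ levels, impose $y=\Phi(0)$. We obtain a system $Fx=f$ with at most
$$n_0=|I|^{O(h)}=\exp(O(\log^4N))=w^{o(1)}$$
rows and columns. If the formula is satisfiable, it has a solution of weight at most $k$. Otherwise, by (1), it has none of weight at most $K$.

**Step 2: amplification.** Put $n_1=\lfloor\nu/(n_0\log^2w)\rfloor$ and $D_1=\lceil2\log_2(n_0n_1)\rceil$. Form a zero-one $n_1\times n_0n_1$ matrix $\Psi$ by letting each column choose $D_1$ random rows. A set of $s\le n_1/(256D_1)$ columns covers fewer than $3D_1s/4$ rows with probability at most
$$2^{D_1s}(D_1s/n_1)^{D_1s/4}\le2^{-D_1s}.$$
We can therefore fix $\Psi$ with $O(n_0D_1)$ ones per row, such that $\|\Psi x\|_0\ge\|x\|_0$ whenever $\|x\|_0\le n_1/(256D_1)$.

Let $t$ be least with $K^t\ge n_1$, and consider
$$z^0=e_1,\qquad Fx^{i,j}=z^i_jf\quad(j\in[n_1]),\qquad z^{i+1}=\Psi x^i\qquad(0\le i<t),$$
where $x^i$ concatenates the $x^{i,j}$. Write this as $F'x=f'$, padded to size $\nu\times\nu$. Each row and column of $F'$ has $w^{o(1)}\le a$ non-zero entries.

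If the formula is satisfiable, there is a solution with $\|z^i\|_0\le(kD_1)^i\le k^{2i}$ and total weight at most $\nu^{2/m+o(1)}$. Otherwise, a solution of weight at most $n_1/(256D_1)$ would satisfy
$$\|z^{i+1}\|_0\ge\|x^i\|_0\ge K\|z^i\|_0.$$
This gives $\|z^t\|_0\ge n_1$, a contradiction. So every solution then has weight at least $\nu^{1-o(1)}$.

**Step 3: allowing every equation to fail.** An *axial map* on tables indexed by $[a]^m$ has the form
$$X'(u)=\sum_{c\in[a]}T_c(u)\,X(u^{i\leftarrow c}),\tag{2}$$
where $u^{i\leftarrow c}$ is $u$ with coordinate $i$ replaced by $c$. Store $x$ on the face $u_m=1$. Then $F'x$, extended by zero off this face, is computed by $2m+1$ axial maps with a fixed sequence of axes. The first writes the products $F'_{ij}x_j$ on the line through $x_j$. The next $2m-1$ permute the entries, by Beneš routing [22]. The last sums along lines.

Interpolate each $T_c$ with degree less than $a$ in each variable, and extend (2) to $[\bar a]^m$, where $\bar a=10ma$. Append one further map for each axis $i$, in which $T_c$ is the Lagrange polynomial of $c\in[a]$ in $u_i$. Together, these replace a table by the interpolant of its restriction to $[a]^m$.

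Take the entries of all tables $X_0,\dots,X_{3m+1}$ as variables, with the following equations:

1. Each table has degree less than $4ma$ on each axis-parallel line, expressed by vanishing finite differences.
2. Consecutive tables satisfy (2) at every point.
3. The last table equals the interpolant of $f'$, extended by zero.
4. $X_0$ vanishes on the face that stores $x$.

A solution $x$ of $F'x=f'$ gives, by interpolation, an assignment that violates only $\|x\|_0$ equations, all of type 4. Conversely, suppose that $v\le c_0a^{m-2}$ equations fail, for a small constant $c_0$.

*Each table differs in $O(av)$ points from a polynomial of individual degrees less than $4ma$.* Call a line bad if it violates an equation of type 1. Call an axis-parallel flat of dimension $j\ge2$ bad if at least $\bar a/10$ of its slices of dimension $j-1$ are bad. There are $O(v/a^{j-1})$ bad flats of dimension $j$. So the whole grid is good, and the bad flats cover $O(av)$ points.

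It suffices to show, by induction on $j$, that each good flat has a polynomial that extends those of its good slices. Two non-parallel good slices agree on their intersection. For $j=2$, both give the table entry. For $j\ge3$, slice in a third direction. In at least $7\bar a/10$ positions, the new slice and its intersections with both given slices are good. The two polynomials agree in those positions by induction, and hence throughout the intersection.

Now interpolate through $4ma$ parallel good slices. The result agrees with every good slice in another direction, and consequently with the remaining good slices in the first direction. This proves the claim.

The polynomials so obtained satisfy the equations of types 2 and 3 at all but $O(a^2v)$ points. A non-zero polynomial of individual degrees less than $\bar a/2$ is non-zero at $(\bar a/2)^m$ points or more. Hence these equations hold identically, and $F'x=f'$ has a solution of weight $O(av)$. An unsatisfiable formula therefore forces $v\ge a^{m-2-o(1)}$.

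**Step 4: degree three.** Keep zero coefficients as formal occurrences, so that the pattern does not depend on the formula. There are $O(a^{m+1})$ occurrences, and $O(a)$ per variable. Replace each variable by a chain of equal copies, and each equation by a chain of partial sums.

This does not increase $\operatorname{viol}$. It decreases it by a factor of at most $O(a)$, as is seen by reading the first copy of each variable. The two cases now give $\operatorname{viol}\le\nu^{2/m+o(1)}\le w^\epsilon$ and $\operatorname{viol}\ge a^{m-3-o(1)}\ge w^{1-\epsilon}$. With $E$ and $\Psi$ as advice, the construction takes time $\operatorname{poly}(w)$. ∎

### B. Lemma 2

A graph is a *$\varphi$-expander* if $|\delta(X)|\ge\varphi|X|$ for every set $X$ of at most half its vertices. A *separation* is a pair $(X,Y)$ covering the vertices, with no edge between $X\setminus Y$ and $Y\setminus X$; its order is $|X\cap Y|$. A *tangle* of order $\theta$ selects a small side of each separation of order less than $\theta$, so that no three small sides cover the graph. We use the following results.

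**(a)** A graph of treewidth $w$ has a minor of maximum degree three with $O(w^4\log^8w)$ vertices and treewidth at least $w/\operatorname{polylog}w$ [23].

**(b)** A graph of treewidth $w$ has a set $R$ of $\Omega(w)$ vertices with $|\delta(X)|\ge\min(|R\cap X|,|R\setminus X|)$ for all $X$ [24].

**(c)** An $h$-vertex multigraph with minimum cut at least $\lambda>0$ has $h^{O(t)}$ cuts of size at most $t\lambda$, for $t\ge1$ [25].

**(d)** For even $k$, one can adaptively choose $O(\log^2k)$ bisections of a $k$-set so that, whichever perfect matchings across them are returned, their union is a $\frac12$-expander with high probability [26].

**(e)** After $f$ edges are deleted from a simple $k$-vertex $\varphi$-expander, a $\varphi/4$-expander on at least $k-4f/\varphi$ vertices remains. A $k$-vertex $\varphi$-expander of maximum degree $d$, with $\varphi<1$, contains as a minor every graph with at most $c\varphi^3k/(d^5\log^2k)$ vertices and edges, for an absolute $c>0$ [27, Claim 2.3 and Theorem 1.2].

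**(f)** There is a polynomial $\pi$ with the following property. Suppose that a tangle has order $\pi(g)$, that $1\le|Z|\le g$, and that no separation of order less than $|Z|$ has $Z$ in its small side. Then there is a $g\times g$ grid minor whose first $|Z|$ top-row branch sets each contain a vertex of $Z$. Statements 2.1–2.2 of [28] derive this from a grid of side $O(g^2)$ controlled by the tangle, and [29, Section 14] supplies such a grid at polynomial order.

We also use the usual partition of a spanning tree. A connected graph of maximum degree $\Delta$, with vertex weights at most $\omega$ and total weight at least $s$, splits into connected parts of weight between $s$ and $\Delta s+\omega$.

By (a) and (b), assume that $G$ is connected, has maximum degree three and at most $w^5$ vertices, and has a set $R$ as in (b) of $w/\operatorname{polylog}w$ *roots*. Take integers $r=\Theta(\log^2w)$ and $\ell=\Theta(\log^4w)$ with sufficiently large constants. Put
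$$\alpha=1/\log w,\qquad q=r(\ell+2),\qquad\theta=\pi(q^3),\qquad\eta=6(\theta+q)/\alpha.$$
Finally, let $L$ be a sufficiently large fixed power of $\lceil\log w\rceil$. None of the preceding parameters depends on $L$.

The plan is to build $r$ disjoint subnetworks that each preserve the cuts of $G$ up to a polylogarithmic factor, and to route one matching of (d) in each.

**Step 1: clusters and cells.** Within a set $C$, let the weight $\operatorname{wt}(X)$ of $X\subseteq C$ be the number of edges from $X$ to the outside of $C$. Call $C$ *linked* if every partition $(X,Y)$ of $C$ is crossed by at least $\alpha\min(\operatorname{wt}X,\operatorname{wt}Y)$ edges. A linked proper subset of $V(G)$ is connected.

A set with $b\le L$ boundary edges can be split into linked sets, each with at most $b$ boundary edges, by cutting at most $6\alpha b\log_2b\le b$ edges. To see this, split along a violating partition with weights $b_1\le b_2$ and $e<\alpha b_1$ crossing edges. We have $b_1+e\le b/\sqrt2$ and $b_2+e\le b$. By induction, the total number of edges cut is at most
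$$e+6\alpha\big[(b+2e)\log_2b-b_1/2\big]\le6\alpha b\log_2b.$$

Partition $V(G)$ into linked *clusters*, each with at most $L$ boundary edges and at most $L$ roots, so as to minimize the number of inter-cluster edges. Singletons show that such partitions exist. If a cut between clusters has $\kappa\le L$ edges, then one of its sides has at most $\kappa$ roots. By minimality and the preceding paragraph, that side contains at most $\kappa$ inter-cluster edges.

A cluster of weight greater than $4\eta$ is a *switch*. Partition each switch into connected *cells* of weight greater than $3q/\alpha$ and at most $4\eta$. Every other cluster is a single cell.

**Step 2: an auxiliary graph.** A *dart* is an end of an inter-cluster edge. Let $\Gamma$ be the graph on the set $\Omega$ of darts that joins the two ends of each such edge, and that places a bounded-degree $1$-expander on the darts of each cluster. Its maximum degree $d$ is a constant.

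Let $Y\subseteq\Omega$ have $\kappa$ boundary edges, and round $Y$ to whole clusters by majority. The number of darts moved is at most the number of cut edges inside clusters. So at most $\kappa$ darts move, and the rounded cut has at most $\kappa$ edges. If $\kappa\le L$, Step 1 shows that one rounded side has at most $3\kappa$ darts. Thus
$$|\delta_\Gamma(Y)|\ge\tfrac14\min(|Y|,|\Omega\setminus Y|,L).\tag{3}$$
Similarly, let $R'$ consist of darts from distinct clusters that contain roots. The same rounding gives
$$\min(|R'\cap Y|,|R'\setminus Y|)\le2|\delta_\Gamma(Y)|.\tag{4}$$

**Step 3: groups and fans.** We partition $\Omega$ into *groups* of between $L$ and $2L$ darts, and give each group a random *fan*. A fan consists of walks $W_z$ in $\Gamma$, one from each dart $z$ of the group, that end at a common dart. Each walk will have at most $\ell$ darts, and
$$\sum_{z\in\Omega}\Pr[y\in W_z]\le\ell\qquad\text{for all }y\in\Omega.\tag{5}$$

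Put $\varphi=1/(16\log_2|\Omega|)$. Take a maximal family of disjoint *regions*, meaning sets of at least $L$ darts that induce $\varphi$-expanders. Any set $Y$ outside the regions can be split into $\varphi$-expanders by cutting at most $\varphi|Y|\log_2|Y|$ edges, charging each cut to its smaller side. By maximality, all the pieces have fewer than $L$ darts. Summing (3) over them gives $|\delta_\Gamma(Y)|\ge|Y|/8$.

Consider lazy random walks, made symmetric by adding loops. By Cheeger's inequality for the killed walk, a walk from any dart reaches a region within $O(\log w)$ steps with probability at least $1/2$. Choose such a successful walk independently for each dart. By symmetry and the Chernoff bound, we can fix the choices so that each dart lies on $O(\log w)$ of these walks. Split the darts that land in a region $Q$ into groups. This is possible because they include $Q$ itself.

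Inside $Q$, after $O(\log^3w)$ steps, all transition probabilities are at least $1/(2|Q|)$. To draw a fan, choose a uniform $x\in Q$, and continue each fixed walk by a walk of this length conditioned to end at $x$. Each continuation is at most twice as likely as it is without conditioning. Symmetry now gives (5).

Contract the groups of $\Gamma$ and drop loops, obtaining a multigraph $H$. By (3), its minimum cut is at least $L/4$.

**Step 4: disjoint skeletons.** For a large constant $c_1$, put $m=\lceil c_1\log w\rceil$ and $p=m/L$. Independently for each *color* $j\in[r]$, sample each edge of $H$ with probability $p$, and draw $m$ independent fans for each group.

A walk of color $j$ is *active* if it starts at an end of an edge sampled in color $j$. It is *clear* if it touches no cell touched by an active walk of another color. Given the other colors, let $\beta_j(z)$ be the probability that $W_z$ is not clear. Call $z$ *$j$-free* if $\beta_j(z)\le1/4$.

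Fix $j$ and a cut $C$ of $H$. Sums over $z$ below run over the $2|C|$ ends of its edges. Put
$$\omega(y)=\sum_z\Pr[W_z\text{ touches the cell of }y].$$
A cell has at most $4\eta$ darts, so $\omega(y)\le4\eta d\ell$ by (5), and $\sum_y\omega(y)\le8\eta\ell|C|$. Let $Z$ be the sum of $\omega$ over the darts of all active walks of other colors, counting a walk once for each sampled edge that activates it. Then $\sum_z\beta_j(z)\le Z$. Each walk contributes at most $\xi=4\eta d\ell^2$, and for large $L$,
$$\mathbb EZ\le2rmp\xi|C|\le|C|/(288r).$$

We apply the Chernoff bound twice. The expectation of $Z$ given the sampled edges is a sum of independent terms of size at most $2m\xi$. It exceeds $|C|/(48r)$ with probability at most $2^{-|C|/(96rm\xi)}$. Next, with probability $1-o(1)$, all groups have $O(m)$ sampled ends of each color. Given such samples, $Z$ is a sum over fans of independent terms of size $O(m\xi)$. Apart from that one exceptional event, $Z>|C|/(8r)$ therefore has probability $2^{-\Omega(|C|/(rm\xi))}$.

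Since $rm\xi$ does not depend on $L$, (c) permits a union bound over all cuts and colors when $L$ is large. So, with probability $1-o(1)$:

(i) For every cut $C$ and color $j$, at most $|C|/(2r)$ edges of $C$ have an end that is not $j$-free.

Call an edge sampled in color $j$ *kept* if both its ends are $j$-free. Being $j$-free depends only on the other colors. Conditioning on them, the Chernoff and Hoeffding bounds and (c) also give, with probability $1-o(1)$:

(ii) Every cut $C$ has at least $p|C|/4$ kept edges of each color.

(iii) For every $j$-free dart, more than half of its $m$ walks of color $j$ are clear.

Finally, (5) and the Chernoff bound give, with probability $1-o(1)$:

(iv) Every dart lies in $O(rm\ell)$ fans.

Fix an outcome with these four properties. The *skeleton* $\Sigma_j$ consists of the kept edges of color $j$ and the clear walks of color $j$ from their ends. Different skeletons touch no common cell.

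The walks of $\Sigma_j$ that start in a group $g$ form its *$j$-block*. The block is non-empty by (ii). It is connected by (iii), because any two of its starting darts have clear walks in a common fan. Hence $\Sigma_j$ is connected.

Let $G_j$ be the graph whose vertices are the clusters met by $\Sigma_j$ and whose edges are the inter-cluster edges of $\Sigma_j$. It is connected and has maximum degree at most $L$. From now on, $\tilde O$ hides powers of $\log w$, including $L$.

**Step 5: terminals.** Applying (i) to the cut around a group $g$ gives a dart $z_g\in g$ that is free for every color. Its cell is touched by no skeleton, since it has clear walks in two different colors. By (iii), for each $j$ it has a clear walk of color $j$ that ends in the $j$-block of $g$. Stop this walk at its first dart in a cell touched by $\Sigma_j$. Call the result the $j$-th *leg* of $g$, and call its last cluster the *attachment* $a_j(g)\in V(G_j)$.

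Choose at least $|R|/(2L^2)$ groups $g$ containing darts $y_g$ from distinct clusters with roots. By (iv), we can retain a $1/\tilde O(1)$ fraction of them so that legs of different groups meet no common cluster. Call the retained groups *terminals*. We claim that, for some $\rho=\tilde O(1)$, every $X\subseteq V(G_j)$ satisfies
$$\min\big(\#\{g:a_j(g)\in X\},\ \#\{g:a_j(g)\notin X\}\big)\le\rho\,|\delta_{G_j}(X)|.\tag{6}$$

Let $\kappa=|\delta_{G_j}(X)|$. By (iv), $X$ splits $\tilde O(\kappa)$ of the $j$-blocks. Let $Y$ be the union of the groups whose $j$-blocks lie wholly in $X$. A kept edge of color $j$ that leaves $Y$ either crosses $X$ or ends in a group with a split block. Thus (ii) gives $|\delta_\Gamma(Y)|=\tilde O(\kappa)$.

For a terminal $g$, choose a group $g'$ whose $j$-block meets $a_j(g)$. A fan of $g$, the cluster $a_j(g)$ and a fan of $g'$ form a connected subgraph of $\Gamma$ that contains $y_g$ and $g'$. If this subgraph avoids $\delta_\Gamma(Y)$ and the block of $g'$ is not split, then $y_g\in Y$ exactly when $a_j(g)\in X$. By (iv), each edge and each block is involved for only $\tilde O(1)$ terminals. So there are $\tilde O(\kappa)$ exceptions, and (6) follows from (4).

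**Step 6: an expander on the terminals.** Put $\sigma=\lceil16r^2\rho L\rceil$. Partition each $G_j$ into connected parts with between $\sigma$ and $L\sigma+1$ attachments. Greedily select an even number $k\ge w/\tilde O(1)$ of terminals, no two of which share a part in any color.

Play the game (d) on these terminals. In round $j$, take a maximum family of vertex-disjoint paths in $G_j$ between the attachments of the two halves. Suppose it has $k/2-u$ paths. By Menger's theorem, a set of $k/2-u$ vertices separates the halves. It misses the parts of at least $u$ terminals in each half. This gives a cut of $G_j$ with at most $Lk$ edges and at least $u\sigma$ attachments on each side. By (6), $u\le k/(16r^2)$. Complete the matching with $u$ artificial edges.

After merging parallel edges, the union of the matchings is a $1/(2r)$-expander. Delete the at most $k/(16r)$ artificial edges. By (e), a $1/(8r)$-expander $J$ remains, with at least $k/2$ vertices and maximum degree at most $r$. By (e) again, $J$ contains every graph of the size stated in the lemma as a minor.

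*Mark* the darts on the legs of the selected terminals and on the chosen paths. Each cluster has at most $r\ell+2r=q$ marked darts. Let $G^*$ be the graph on the cells with marked darts, in which two cells are adjacent if they lie in the same cluster or are joined by an edge with both darts marked.

Then $J$ is a minor of $G^*$. The branch set of a terminal consists of the cells that its legs visit before their last darts. These sets are connected, pairwise disjoint, and touched by no skeleton. A path of color $j$ lifts to a path through cells touched by $\Sigma_j$, between the last cells of the two legs. Paths of one color use different clusters, and paths of different colors use different cells.

**Step 7: switches are crossbars.** It remains to show that $G$ carries $G^*$. Let $C$ be a switch of weight $b>4\eta$ that has a marked dart, and mark the vertices at its marked darts. Consider the separations $(U,V)$ of $G[C]$ with all marked vertices in $U$ and $\operatorname{wt}U\le b/2$. Choose one of minimum order, and put $Z=U\cap V$.

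Taking $U$ to be the marked vertices and $V=C$ shows that $|Z|\le q$. Linkedness then gives $\operatorname{wt}U\le3q/\alpha$. So every cell has a vertex outside $U$. Each marked vertex is therefore joined to $Z$ by a path in its own cell that stays in $U$ and meets $Z$ only at its end.

Let $(X,Y)$ be a separation of $G[V]$ of order less than $\theta$. At most $3(\theta+q)$ edges of $G[C]$ leave $X$. By linkedness, $X$ or $Y$ has weight at most $\eta$. Since $\operatorname{wt}V>3\eta$, these light sides form a tangle of order $\theta$ in $G[V]$. If a light side $X$ contained $Z$ with $|X\cap Y|<|Z|$, then $(U\cup X,Y)$ would contradict the choice of $(U,V)$.

By (f), $G[V]$ has a $q^3\times q^3$ grid minor with ports $Z$. Once the ports are joined pairwise, the paths in each marked cell form a connected set. These sets are disjoint and pairwise adjacent, and they contain all marked vertices. Doing this in every such switch, and contracting the other marked clusters, produces $G^*$. ∎

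### C. Lemma 3

**Step 1: removing the crossbars.** A minor of maximum degree three is contained as a subdivision. So the graph of Definition 1 contains a subdivision of $P$ in which every edge is subdivided. Orient each path from its variable to its equation. At most $3q/2$ edges between ports are used in any crossbar.

Replace these edges by wires in the grid. Spread the ports into at most $3q$ leads, perform $O(q^2)$ swaps of adjacent leads until partners are adjacent, and join the partners. At the entrance of a wire, introduce a new variable and equate it with the incoming one. Where wires carrying $y$ and $z$ cross, introduce
$$s=y+z,\qquad y'=s-z,\qquad z'=s-y,$$
and let $y'$ and $z'$ continue along them. Each original equation now uses the last variable on each of its paths.

The crossing gadget is planar and has maximum degree three. Each swap needs a constant number of grid rows, even with every edge subdivided. We obtain a system $(M',b')$ with a pattern $P'$ such that $G$ contains a subdivision of $P'$ in which every edge is subdivided. This subdivision is the advice.

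If all equations in a crossbar hold, each of its wires transmits its value unchanged, and any input values can be transmitted. A violated equation affects at most $3q/2$ wires. Hence
$$\frac2{3q}\operatorname{viol}(M,b)\le\operatorname{viol}(M',b')\le\operatorname{viol}(M,b).$$

**Step 2: a symmetric matrix.** Keep the paths that represent non-zero coefficients of $M'$. Let $\tilde A$ be the adjacency matrix of their union, with all other vertices isolated, plus the following diagonal.

On a path with $t\ge1$ inner vertices and coefficient $\mu$, put $2,\dots,2,\zeta$ on the inner vertices. Their tridiagonal block has determinant $t\zeta-(t-1)$, and we choose $\zeta$ to make it $(-1)^t/\mu$. Eliminating the block then couples the two ends with coefficient $\mu$. Choose the diagonal at the ends so that the Schur complement on $V(P')$ is
$$\hat A=\begin{bmatrix}0&M'\\M'^T&0\end{bmatrix}.$$

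Let $\tilde b$ be $b'$ extended by zero. The inner equations can always be satisfied. Conversely, a residual in an inner equation changes the reduced system only at the two ends of its path. Thus
$$\tfrac12\operatorname{viol}(M',b')\le\operatorname{viol}(\tilde A,\tilde b)\le\operatorname{viol}(M',b').$$

**Step 3: the target.** Let $\Pi$ be the orthogonal projection onto $\ker\tilde A$, and put $\chi=\Pi\tilde b$. The matrix $\Pi$ is rational and is a polynomial in $\tilde A$, and $\Pi\tilde A=0$. Therefore
$$\chi\in\mathcal R(S)\iff\chi\in\Pi\operatorname{span}\{e_i:i\in S\}\iff\tilde b\in\operatorname{range}\tilde A+\operatorname{span}\{e_i:i\in S\}.$$
So $\operatorname{opt}(\tilde A,\chi)=\operatorname{viol}(\tilde A,\tilde b)$. For a large integer $c$, the matrix $A=\tilde A-cI$ is a leaky diffusion with the same reachable spaces. All steps are rational linear algebra of polynomial size. ∎

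### D. Theorem 2

Given $p$ subsets of $[M]$ and $k\le M$, it is NP-hard to distinguish whether the smallest hitting set has size at most $k$ or at least $2k$ [30]. Let $N$ be the input length, and put $D=\lceil8p\ln(2M)\rceil$.

**Step 1: simultaneous cuts.** Let $G_0$ be a single edge between two terminals. Let $G_h$ be a series composition of $M$ blocks, each a parallel composition of $D$ copies of $G_{h-1}$. It has $E=(MD)^h$ edges.

A random *scenario* allows certain edges. In $G_0$, it allows the edge. In $G_h$, it picks one of the $p$ subsets uniformly. It draws independent scenarios for all copies in the blocks indexed by that subset, and allows nothing in the other blocks. An edge set *serves* a scenario if its allowed edges separate the terminals.

A hitting set of size at most $k$, used at every level, gives at most $(kD)^h$ edges that serve every scenario.

Suppose instead that all hitting sets have size at least $2k$. We claim that a set of fewer than $c_h=(3kD/2)^h$ edges fails with probability at least $1/(2p)$. This is clear for $h=0$.

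For $h\geq1$, call a block heavy if it contains at least $(3D/4)c_{h-1}$ of the edges. Fewer than $2k$ blocks are heavy, so with probability at least $1/p$ the chosen subset avoids them all. In any other block, more than $D/4$ copies contain fewer than $c_{h-1}$ of the edges. By induction, such a block is cut with probability at most
$$(1-1/(2p))^{D/4}\le1/(2M).$$
A union bound over the blocks proves the claim.

Draw $\Lambda=4pE$ independent scenarios. With probability at least $1-2^Ee^{-2E}\ge1/2$, no set of fewer than $c_h$ edges serves them all.

**Step 2: the system.** Orient $G_h$ from its terminal $s$ to its terminal $t$, and subdivide each edge by an *edge node*. All directed paths from $s$ to a node $v$ have the same length $l(v)$. Let $(A_0x)_v$ be the average of $x$ over the in-neighbors of $v$, with $(A_0x)_s=0$. The matrix $A_0$ is nilpotent.

For scenario $\lambda\in[\Lambda]$, consider the constraints
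$$x_s=0,\qquad x_t=1,\qquad\lambda x_v=x_u,$$
where the last is imposed on every arc $(u,v)$ except those entering allowed edge nodes. For each constraint $c^Tx=\gamma$, add $\lceil c_h\rceil$ new states with dynamics $\dot z=\lambda z+c^Tx$ and target $\gamma$. All earlier states have target zero.

The resulting $A$ is triangular in a topological order. Each new state is adjacent to one node or to both ends of an arc, so the treewidth is at most two.

Let $C_\lambda$ collect the rows $c^T$ of the new states with eigenvalue $\lambda$. These states span the generalized eigenspace of $\lambda$, and the spectral projection onto it is
$$\Pi_\lambda(x,z)=C_\lambda(\lambda I-A_0)^{-1}x+z_\lambda.$$
It is a polynomial in $A$, and $\Pi_\lambda A=\lambda\Pi_\lambda$. Since $\chi=\sum_\lambda\Pi_\lambda\chi$, a set $S$ is feasible exactly when $\Pi_\lambda\chi\in\Pi_\lambda\operatorname{span}\{e_i:i\in S\}$ for every $\lambda$.

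If $|S|<c_h$, every constraint has an unactuated copy. Feasibility then gives, for each $\lambda$, a vector $x$ that satisfies its constraints and has $(\lambda I-A_0)x$ supported on $S$. The potential $\lambda^{l(v)}x_v$ changes only on arcs entering allowed, actuated edge nodes, and it differs at $s$ and $t$. So the actuated edges serve every scenario.

Conversely, suppose that an edge set serves scenario $\lambda$. Take the potential to be $0$ on the side of $s$ and $\lambda^{l(t)}$ on the other side, and give each edge node the potential of its head. The corresponding $x$ satisfies the constraints, and $(\lambda I-A_0)x$ is supported on the given edge nodes. So an edge set that serves all scenarios is feasible.

The gap is $(3/2)^h$, while $n=N^{O(h)}$. For $h=\lceil\log^{1/\epsilon}N\rceil$ and large $N$, it exceeds $2^{\log^{1-\epsilon}n}$. Such an approximation would give randomized quasi-polynomial algorithms for NP, and hence circuits that contradict Assumption 1. ∎

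### E. Lemma 4

Put $U(T)=\mathcal R([n]\setminus T)^\perp$. This is the largest $A^T$-invariant subspace of vectors supported on $T$.

Let $T=T_1\cup T_2$, and write $y\in U(T)$ as $y_1+y_2$ accordingly. The vectors $A^Ty_i$ are supported on the closed neighborhoods of the $T_i$, which are disjoint, and their sum is supported on $T$. So $A^Ty_i$ is the restriction of $A^Ty$ to $T_i$. The restriction of $U(T)$ to $T_i$ is thus invariant, and
$$U(T)=U(T_1)\oplus U(T_2).$$

Choose $\chi^i\in\mathcal N$ orthogonal to $U(T_i)$. The vector equal to $\chi^1$ on $T_1$ and to $\chi^2$ elsewhere lies in $\mathcal N$ and is orthogonal to $U(T)$. ∎

### F. Theorem 3

We have $|V_\tau|\le(\Delta+1)(w+1)$. The tree nodes $\tau$ whose set $V_\tau$ contains a given vertex form a subtree, and two vertices at distance at most two share some $V_\tau$. By Lemma 4, it follows that for every inclusion-minimal obstruction $O$, the set $\mathcal T(O)=\{\tau:V_\tau\cap O\ne\emptyset\}$ is connected.

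We show by induction that $T_\tau$ is not an obstruction after $\tau$ has been visited. If $O\subseteq T_\tau$ is a minimal obstruction, then $\tau\in\mathcal T(O)$. Otherwise $\mathcal T(O)$ would lie in the subtree of one child, contrary to the induction hypothesis. So adding $V_\tau$ meets every such $O$. At the root, this proves that $S$ is feasible.

Whenever $V_\tau$ is added, record a minimal obstruction $O_\tau\subseteq T_\tau$. Suppose that $V_{\tau'}$ was added earlier. Then $\mathcal T(O_\tau)$ avoids $\tau'$ and contains $\tau$, so it avoids the whole subtree of $\tau'$. Hence $O_\tau\cap O_{\tau'}=\emptyset$. Every feasible set meets all the recorded obstructions, so the number of additions is at most the optimum. ∎

### G. Theorem 4

By Lemma 4, the vertex $v$ of Algorithm 2 exists whenever $S$ is infeasible.

**Pairs of children suffice.** Let $T$ be the union of the $T_c$ over the children $c$ of $v$. We show that $U(T)$ is spanned by its subspaces $U(T_c\cup T_{c'})$, where $c=c'$ is allowed. We work over $\mathbb C$.

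Let $A_c$ be the principal submatrix on the subtree of $c$, and let $U_c$ be the largest $A_c^T$-invariant subspace supported on $T_c$. Define the signal
$$\phi_c(y_c)(t)=A_{cv}\big(e^{A_c^Tt}y_c\big)_c.$$
Then $U(T)$ consists of the sums $\sum_cy_c$ with $y_c\in U_c$ and $\sum_c\phi_c(y_c)=0$.

It suffices to treat one generalized eigenspace, with eigenvalue $\lambda$. There, the image of $\phi_c$ is a space of functions $p(t)e^{\lambda t}$ that is closed under differentiation. It therefore consists of all such functions with $\deg p$ below some bound, so these images are nested.

Let $c_0$ have the largest image. For each $c\ne c_0$, choose $y_c'\in U_{c_0}$ with $\phi_{c_0}(y'_c)=\phi_c(y_c)$. Then $y_c-y'_c\in U(T_c\cup T_{c_0})$. Subtracting all these vectors from $\sum_cy_c$ leaves a vector of $U(T_{c_0})$, as required.

In Problem 1, a set $T'$ is an obstruction exactly when $\chi$ is not orthogonal to $U(T')$. So if no set $T_c\cup T_{c'}$ is an obstruction, then $T$ is not one.

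**Each iteration makes progress.** Let $X=T_c\cup T_{c'}$ in the first case of the algorithm, and $X=T_v$ in the second. Let $S'$ be the enlarged actuator set.

The set $X\setminus S'$ is not an obstruction. This follows from Lemma 4 in the first case, and from the preceding argument in the second. Moreover, $X\setminus S'$ is at distance at least three from all other vertices outside $S'$.

Let $S^*$ be a smallest set for which $S\cup S^*$ is feasible. It meets the obstruction $X$. By Lemma 4, $S'\cup(S^*\setminus X)$ is feasible. Each iteration thus adds at most three vertices and lowers the number still needed by at least one. ∎
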